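# Quantization for condensation systems with overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be the condensation measure generated by finitely many contractive similitudes of $\mathbb R^d$, positive probabilities, and a compactly supported probability measure $\nu$. Under separation and regularity assumptions it is known that $D_r(\mu)=\max\{\kappa_r,D_r(\nu)\}$. We study how far this formula extends to overlapping systems. For ratios below $1/2$ and arbitrary $\nu$, we compute $\overline D_r(\mu)$ for almost all translations. The answer is in general not a maximum, and it involves the dimensions of $\nu$ of orders smaller than $r$. For these systems, and for all exponentially separated systems on the line, we characterize when the maximum formula holds for the upper dimension. We then construct exponentially separated systems on the line, with $\nu$ a point mass, whose lower quantization dimension is an explicit function of the irrationality exponent of a parameter. Their quantization dimension exists if and only if this exponent is $2$.

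## 1. Introduction

Quantization is the approximation of a probability measure by measures with finite support (see [GL]). Let $\eta$ be a compactly supported Borel probability measure on $\mathbb R^d$, let $\rho$ be the Euclidean distance, and let $r>0$. The *$n$th quantization error* of order $r$ is
$$V_{n,r}(\eta):=\inf\Big\{\int\rho(x,\alpha)^r\,d\eta(x):\alpha\subset\mathbb R^d,\ 1\le\operatorname{card}(\alpha)\le n\Big\}.$$
The lower and upper limits of $r\log n/(-\log V_{n,r}(\eta))$ are the *lower* and *upper quantization dimensions* $\underline D_r(\eta)$ and $\overline D_r(\eta)$. Both are zero if $\eta$ has finite support. If they agree, we write $D_r(\eta)$. The lower and upper limits of $n^{r/s}V_{n,r}(\eta)$ are the $s$-dimensional *lower* and *upper quantization coefficients*.

Throughout, $N\ge2$ and
$$S_j(x)=s_jO_jx+v_j\qquad(1\le j\le N),$$
where $0<s_j<1$, $O_j$ is orthogonal and $v_j\in\mathbb R^d$. Further, $(p_0,\dots,p_N)$ is a strictly positive probability vector, and $\nu$ is a Borel probability measure with compact support. The *condensation measure* is the probability measure $\mu$ satisfying
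$$\mu=p_0\nu+\sum_{j=1}^Np_j\,\mu\circ S_j^{-1}.$$
Define $\kappa_r$ by $\sum_{j=1}^N(p_js_j^r)^{\kappa_r/(r+\kappa_r)}=1$.

Under the strong separation condition, the formula
$$D_r(\mu)=\max\{\kappa_r,D_r(\nu)\}\tag{1}$$
has been established for several classes of measures $\nu$ (see [Z, PRV, DRV2]). Kesseböhmer, Niemann and Zhu [KNZ] obtained it under an inhomogeneous open set condition, provided that the $L^q$-spectrum of $\nu$ exists as a limit. Dubey, Roychowdhury and Verma [DRV1] verified (1) for two separated systems on the line, one with a discrete $\nu$ and one with a uniform $\nu$. In both, they found the lower and upper coefficients to be positive and finite.

Overlaps have mostly been studied for ordinary self-similar measures, that is, for $p_0=0$ (see, for instance, [RS]). In that case the quantization dimension always exists [PS, KNZ]. Barral and Feng computed the $L^q$-spectrum on $[0,1]$ for typical translations [BF1] and for exponentially separated systems on the line [BF2]. It follows that for the latter systems $D_r$ depends only on the ratios and the probabilities. We show that both of these properties of $D_r$ fail for condensation measures, even when $\nu$ is a point mass.

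To describe the results, put
$$\sigma_r:=\max\{\kappa_r,\overline D_r(\nu)\},\qquad \Delta_r:=\frac{dr}{r+\sup_{0<t\le r}t\,(d/\sigma_t-1)}.\tag{2}$$
For a strictly positive probability vector $\pi=(\pi_1,\dots,\pi_N)$ write
$$h(\pi):=-\sum\pi_j\log\pi_j,\qquad\chi(\pi):=-\sum\pi_j\log s_j,\qquad K(\pi):=\sum\pi_j\log\frac{\pi_j}{p_j}.$$
Let $\pi^*_j:=(p_js_j^r)^{\kappa_r/(r+\kappa_r)}$, and consider the condition
$$\overline D_r(\nu)\ge\kappa_r\quad\text{or}\quad h(\pi^*)\le d\,\chi(\pi^*).\tag{3}$$

**Delineation.** In Section 3 we prove that $\overline D_r(\mu)\le\Delta_r$ always. If $\max_js_j<1/2$, then for each $\nu$ equality holds for almost all translations. Moreover, $\Delta_r=\sigma_r$ if and only if (3) holds. Thus, when (3) fails, no choice of translations satisfies (1).

In Section 4 we treat exponentially separated systems on the line. We prove a lower bound for $\underline D_r(\mu)$ and show that $\overline D_r(\mu)=\sigma_r$ is again equivalent to (3).

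In Section 5 we show that both bounds are sharp. Here is a special case. Take the four maps
$$\frac x2,\qquad\frac{x+1}2,\qquad\frac{x+\theta}2,\qquad\frac{x+1+\theta}2,$$
each with probability $1/8$, and let $\nu=\delta_0$. If the irrational number $\theta\in(0,1)$ has irrationality exponent $w\in[2,\infty]$, then
$$\overline D_2(\mu)=\frac45,\qquad\underline D_2(\mu)=\frac{2}{3-1/w}.$$
The $\frac45$-dimensional lower coefficient is positive exactly when $\theta$ is badly approximable. We also give an exponentially separated system with $\overline D_r(\mu)<\Delta_r$.

Several ideas come from earlier work. We pass from $L^q$-spectra to quantization by means of [KNZ]. The maximum formula for the spectrum in the separated case goes back to [OS, L]. The correction of a spectrum by a supporting line through $(0,d)$ appears in [BF1, BF2], and the transversality estimate is that of Falconer and Solomyak [F, S]. Baker, Fraser and Máthé [BFM] used the spacing of orbit points below the scale of the cylinders to disprove the maximum formula for the box dimension of planar inhomogeneous self-similar sets. We work at such scales too. The main additional step in Section 3 combines a family of words with a multifractal level set of $\nu$, in the proportion that just fills $\mathbb R^d$.

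## 2. Preliminaries

Let $I=\{1,\dots,N\}$, and let $I^*$ be the set of finite words over $I$, including the empty word. For $\omega=\omega_1\cdots\omega_\ell$ put $S_\omega=S_{\omega_1}\circ\cdots\circ S_{\omega_\ell}$, and let $s_\omega$, $p_\omega$, $\pi_\omega$ be the corresponding products. Iteration gives
$$\mu=p_0\sum_{\omega\in I^*}p_\omega\,\nu\circ S_\omega^{-1}.\tag{4}$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on the scale or on the number of points.

Let $\mathcal D_n$ be the partition of $\mathbb R^d$ into half-open dyadic cubes of side $2^{-n}$. For $q>0$ set $M_n(\eta,q):=\sum_{Q\in\mathcal D_n}\eta(Q)^q$. Let $\underline\beta_\eta(q)$ and $\overline\beta_\eta(q)$ be the lower and upper limits of $n^{-1}\log_2M_n(\eta,q)$. We say that *the spectrum of $\eta$ exists* if these functions agree on $(0,1)$. This is true of all self-similar measures [PS].

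Both functions are non-increasing. The function $\overline\beta_\eta$ is convex and continuous on $(0,\infty)$, and it vanishes at $1$. For $q\le1$, the sum $M_n(\eta,q)$ is non-decreasing in $n$ and subadditive in $\eta$. For $q\le u$, Hölder's inequality gives $M_n(\eta,q)\lesssim2^{nd(1-q/u)}M_n(\eta,u)^{q/u}$. Hence
$$q\mapsto\frac{d-\overline\beta_\eta(q)}q\quad\text{is non-increasing on }(0,1].\tag{5}$$

**Proposition 2.1** (see [KNZ, Theorems 1.1 and 1.11, Remark 1.3]). *Let $\eta$ be a compactly supported probability measure, and put $q_r(\eta):=\inf\{q>0:\overline\beta_\eta(q)<rq\}$. Then*
$$\overline D_r(\eta)=\frac{r\,q_r(\eta)}{1-q_r(\eta)}.$$
*If the spectrum of $\eta$ exists, then $D_r(\eta)$ exists.*

**Lemma 2.2.** *Let $d=1$, and let $\mu\ge c\eta$ for a probability measure $\eta$. If every open interval of length $2\delta$ has $\eta$-measure at most $1/(2n)$, then $V_{n,r}(\mu)\ge c\delta^r/2$.*

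*Proof.* If $\operatorname{card}(\alpha)\le n$, then $\eta\{x:\rho(x,\alpha)\ge\delta\}\ge1/2$. ∎

## 3. Quantization for condensation measures with typical translations

In this section $s_j$, $O_j$, $p_j$ and $\nu$ are fixed, and $\mathbf v=(v_1,\dots,v_N)\in\mathbb R^{dN}$ varies. "Almost all" refers to Lebesgue measure $\mathcal L$ on $\mathbb R^{dN}$.

Define $T(u)$ by $\sum_{j=1}^Np_j^us_j^{T(u)}=1$. The function $T$ is smooth, convex and strictly decreasing, and $T(0)>0>T(1)$. With $\pi_j=p_j^us_j^{T(u)}$, differentiation gives
$$A(u):=-T'(u)=\frac{\sum\pi_j\log p_j}{\sum\pi_j\log s_j},\qquad F(u):=T(u)+uA(u)=\frac{h(\pi)}{\chi(\pi)}.\tag{6}$$
Since $F'(u)=-uT''(u)$, the function $F$ is non-increasing for $u>0$. On $(0,1]$ put
$$B:=\max\{T,\overline\beta_\nu\},\qquad g_1(u):=\frac{d-T(u)}u,\qquad g_2(u):=\frac{d-\overline\beta_\nu(u)}u,\qquad g:=\min\{g_1,g_2\}.$$
By (5) and (6),
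$$g_2\text{ is non-increasing},\qquad g_1'(u)=\frac{F(u)-d}{u^2}.\tag{7}$$
Finally, define the continuous functions
$$G(q):=\max_{q\le u\le1}g(u),\qquad B^*(q):=d-qG(q).$$

### 3.1. Essential lemmas and propositions

**Lemma 3.1.** *For every $\mathbf v$, we have $\overline\beta_\mu\le B^*$ on $(0,1]$.*

*Proof.* By (5), it suffices to show that $\overline\beta_\mu(u)\le B(u)$ for $u\in(0,1]$. This is a standard estimate (compare [OS]), and it needs no separation.

Fix $\zeta>B(u)\ge0$ and $n\ge1$. Let $\Gamma_n$ be the set of words $\omega$ with $s_\omega\le2^{-n}$ that have no proper prefix with this property. Then
$$\mu=p_0\sum_{s_\omega>2^{-n}}p_\omega\,\nu\circ S_\omega^{-1}+\sum_{\omega\in\Gamma_n}p_\omega\,\mu\circ S_\omega^{-1}.$$
If $s_\omega>2^{-n}$, choose $m\ge0$ with $2^m\asymp s_\omega2^n$. The image under $S_\omega$ of a cube of $\mathcal D_m$ meets a bounded number of cubes of $\mathcal D_n$. Thus
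$$M_n(\nu\circ S_\omega^{-1},u)\lesssim M_m(\nu,u)\lesssim(s_\omega2^n)^\zeta.$$
If $\omega\in\Gamma_n$, then $M_n(\mu\circ S_\omega^{-1},u)\lesssim1\asymp(s_\omega2^n)^\zeta$. By subadditivity,
$$M_n(\mu,u)\lesssim2^{n\zeta}\sum_{\omega\in I^*}p_\omega^us_\omega^\zeta.$$
The series converges because $\zeta>T(u)$. ∎

**Lemma 3.2.** *There is $q^*\in(0,1)$ with $B^*(q^*)=rq^*$ and $rq^*/(1-q^*)=\Delta_r$. Moreover, $\Delta_r\le\sigma_r$, with equality if and only if (3) holds.*

*Proof.* The function $B$ is continuous and non-increasing, with $B(0+)>0=B(1)$. For $t>0$, let $u_t\in(0,1)$ be the unique solution of $B(u)=tu$. By Proposition 2.1,
$$u_t=\max\Big\{\frac{\kappa_t}{t+\kappa_t},\,q_t(\nu)\Big\}=\frac{\sigma_t}{t+\sigma_t},\qquad g(u_t)=\frac d{u_t}-t=d+t\Big(\frac d{\sigma_t}-1\Big).$$
Let $u_0$ be the least zero of $B$. As $t$ ranges over $(0,r]$, the point $u_t$ ranges over $[u_r,u_0)$. On $[u_0,1]$ the function $g(u)=d/u$ decreases. Therefore
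$$G(u_r)=d+\sup_{0<t\le r}t\,(d/\sigma_t-1).$$

Put $q^*:=d/(r+G(u_r))$, so that $rq^*/(1-q^*)=\Delta_r$. Since $G(u_r)\ge g(u_r)=d/u_r-r$, we have $q^*\le u_r$. For $u\in[q^*,u_r]$ we have $B(u)\ge ru$, and so
$$g(u)\le d/u-r\le d/q^*-r=G(u_r).$$
Thus $G(q^*)=G(u_r)$, which gives $B^*(q^*)=rq^*$. We also see that $\Delta_r\le\sigma_r$, with equality if and only if $G(u_r)=g(u_r)$.

If $\overline D_r(\nu)\ge\kappa_r$, then $g(u_r)=g_2(u_r)$, and (7) gives $G(u_r)=g(u_r)$. Otherwise $u_r=\kappa_r/(r+\kappa_r)$ and $T(u_r)>\overline\beta_\nu(u_r)$. Then $g=g_1$ near $u_r$, and $F(u_r)=h(\pi^*)/\chi(\pi^*)$. If $F(u_r)\le d$, then $g_1$ is non-increasing on $[u_r,1]$, so again $G(u_r)=g(u_r)$. If $F(u_r)>d$, then $g$ is strictly increasing near $u_r$, so $G(u_r)>g(u_r)$. ∎

**Lemma 3.3.** *Assume $s:=\max_js_j<1/2$, and let $U\subset\mathbb R^{dN}$ be a ball. Let $\omega\ne\tau$ be words of equal length, with longest common prefix $\omega\wedge\tau$. Then, for all $x,y\in\mathbb R^d$ and $\delta>0$,*
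$$\mathcal L\{\mathbf v\in U:\|S_\omega(x)-S_\tau(y)\|\le\delta\}\lesssim(\delta/s_{\omega\wedge\tau})^d,$$
*with a constant independent of $\omega,\tau,x,y,\delta$.*

*Proof.* After cancelling the common prefix, we may assume that $\omega_1=i\ne j=\tau_1$. If $L_\omega$ denotes the linear part of $S_\omega$, then
$$S_\omega(x)=L_\omega x+\sum_{k=0}^{|\omega|-1}L_{\omega_1\cdots\omega_k}v_{\omega_{k+1}}.$$
Replacing $(v_i,v_j)$ by $(v_i+z,v_j-z)$ therefore adds $(2\,\mathrm{Id}+E)z$ to $S_\omega(x)-S_\tau(y)$, where $E$ is linear and $\|E\|\le2s/(1-s)<2$. So the admissible $z$ lie in a ball of radius $\lesssim\delta$. Fubini's theorem completes the proof. ∎

We call $(F_0,A_0)$ a *word pair* if there are $\ell\ge1$, $W\subset I^\ell$ and $\varrho\in(0,1)$ such that
$$\operatorname{card}(W)=\varrho^{-F_0},\qquad s_\omega=\varrho\ \text{ and }\ p_\omega=\varrho^{A_0}\quad\text{for all }\omega\in W.$$
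Take for $W$ all words with prescribed letter counts, and let the frequencies tend to the vector $\pi$ in (6). Stirling's formula then shows that $(F(u),A(u))$ is a limit of word pairs.

Let $\mathcal N\subset\mathbb N$ be infinite. We call $(f,a)$ a *$\nu$-pair along $\mathcal N$* if $0\le f<d$ and, for each $m\in\mathcal N$, at least $2^{mf}$ cubes of $\mathcal D_m$ have $\nu$-measure at least $2^{-ma}$.

**Lemma 3.4.** *Let $u\in(0,1)$ and $\varepsilon>0$. There is a $\nu$-pair $(f,a)$ along some $\mathcal N$ with $f-ua\ge\overline\beta_\nu(u)-5\varepsilon$. If the spectrum of $\nu$ exists, then $\mathcal N$ can be taken cofinite.*

*Proof.* Write $\beta=\overline\beta_\nu$. By convexity, there is a point $u'\in(0,1)$ of differentiability of $\beta$ so close to $u$ that the numbers $a':=-\beta'(u')$ and $f':=\beta(u')+u'a'$ satisfy $f'-ua'\ge\beta(u)-\varepsilon$. Choose $\mathcal N$ along which $M_m(\nu,u')=2^{m\beta(u')+o(m)}$. If the spectrum exists, take $\mathcal N=\mathbb N$.

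Let $0<x<u'$. The cubes of measure greater than $2^{-m(a'-\varepsilon)}$, and those of measure less than $2^{-m(a'+\varepsilon)}$, contribute to $M_m(\nu,u')$ at most
$$2^{mx(a'-\varepsilon)}M_m(\nu,u'+x)\qquad\text{and}\qquad2^{-mx(a'+\varepsilon)}M_m(\nu,u'-x),$$
respectively. For small fixed $x$, both have exponential growth rate strictly less than $\beta(u')$.

Thus, for large $m\in\mathcal N$, the remaining cubes contribute at least $2^{m(\beta(u')-\varepsilon)}$. Their number is therefore at least $2^{m(f'-2\varepsilon)}$, and at least one. In particular $f'-2\varepsilon\le d$. Discard finitely many $m$, and take $f=\max\{0,f'-3\varepsilon\}$ and $a=a'+\varepsilon$. ∎

**Proposition 3.5.** *Assume $\max_js_j<1/2$. Let $(F_0,A_0)$ be a word pair, and let $q\in(0,1)$.*

*(i) For almost all $\mathbf v$, we have $\underline\beta_\mu(q)\ge\min\{F_0,d\}-qA_0$.*

*(ii) Suppose $F_0>d$. Let $(f,a)$ be a $\nu$-pair along $\mathcal N$, and define $\xi\in(0,1)$ by $\xi F_0+(1-\xi)f=d$. Then, for almost all $\mathbf v$,*
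$$\overline\beta_\mu(q)\ge d-q\big(\xi A_0+(1-\xi)a\big).$$
*If $\mathcal N$ is cofinite, the same bound holds for $\underline\beta_\mu(q)$.*

*Proof.* Fix a ball $U\subset\mathbb R^{dN}$, and let $W$ and $\varrho$ belong to the word pair. Let $k$ be large, let $m\ge0$, and let $\mathcal Q\subset\mathcal D_m$ be a nonempty family of cubes, each of $\nu$-measure at least $y>0$. Let $n$ be the largest integer with $2^{-n}\ge\sqrt d\,\varrho^k2^{-m}$.

Consider the $J:=\varrho^{-kF_0}\operatorname{card}(\mathcal Q)$ indices $(\omega,Q)\in W^k\times\mathcal Q$. To each, attach the image under $S_\omega$ of the centre of $Q$. Let $Z(\mathbf v)$ be the number of ordered pairs of indices, including equal ones, whose points lie in the same cube of $\mathcal D_n$. By the Cauchy–Schwarz inequality, the points occupy at least $J^2/Z$ cubes of $\mathcal D_n$. An occupied cube together with its $3^d-1$ neighbours contains a set $S_\omega(Q)$, and $\mu(S_\omega(Q))\ge p_0\varrho^{kA_0}y$ by (4). Hence
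$$M_n(\mu,q)\ge3^{-d}\,\frac{J^2}{Z}\,\big(p_0\varrho^{kA_0}y\big)^q.\tag{8}$$

To estimate $Z$, fix $(\omega,Q)$. Only boundedly many indices $(\omega,Q')$ give a point in the same cube. For $0\le i<k$, there are at most $J\varrho^{iF_0}$ indices $(\tau,Q')$ such that $\tau$ first differs from $\omega$ in its $(i+1)$st block from $W$. For these, $s_{\omega\wedge\tau}\ge\varrho^{i+1}$. Lemma 3.3 gives
$$\int_UZ\,d\mathcal L\lesssim J\Big(1+J2^{-nd}\sum_{i=0}^{k-1}\varrho^{i(F_0-d)}\Big).\tag{9}$$

(i) Take $m=0$, and let $\mathcal Q$ consist of one cube of positive measure. Then $2^{-n}\asymp\varrho^k$, and the right side of (9) is $\lesssim kJ\max\{1,\varrho^{k(d-F_0)}\}$. By Markov's inequality and the Borel–Cantelli lemma, almost every $\mathbf v\in U$ satisfies
$$J^2/Z\gtrsim k^{-3}\varrho^{-k\min\{F_0,d\}}$$
for all large $k$. Insert this in (8). The resulting values of $n$ have bounded gaps and $M_n(\mu,q)$ is non-decreasing in $n$, so (i) follows.

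(ii) For $m\in\mathcal N$ take $\operatorname{card}(\mathcal Q)=\lceil2^{mf}\rceil$ and $y=2^{-ma}$. Choose $k$ with $\varrho^{-k}\asymp2^{m\xi/(1-\xi)}$. Then
$$\varrho^{-k}\asymp2^{n\xi},\qquad2^m\asymp2^{n(1-\xi)},\qquad J\asymp2^{nd}.$$
Since $F_0>d$, the right side of (9) is $\lesssim J$. So almost every $\mathbf v\in U$ satisfies $Z\le m^2J$ for all large $m\in\mathcal N$. By (8),
$$M_n(\mu,q)\gtrsim m^{-2}\,2^{nd}\,2^{-nq(\xi A_0+(1-\xi)a)}.$$
This proves the bound for $\overline\beta_\mu(q)$. If $\mathcal N$ is cofinite, the values of $n$ have bounded gaps, and the bound holds for $\underline\beta_\mu(q)$. ∎

### 3.2. The quantization dimension

**Theorem 3.6.** *Let $\nu$ be any compactly supported Borel probability measure on $\mathbb R^d$.*

*(i) For all $\mathbf v$ and all $r>0$, we have $\overline D_r(\mu)\le\Delta_r\le\sigma_r$. The second inequality is an equality if and only if (3) holds.*

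*(ii) If $\max_js_j<1/2$, then for almost all $\mathbf v$,*
$$\overline\beta_\mu=B^*\ \text{ on }(0,1),\qquad\overline D_r(\mu)=\Delta_r\ \text{ for all }r>0.$$

*(iii) If in addition the spectrum of $\nu$ exists, then for almost all $\mathbf v$ the dimension $D_r(\mu)$ exists for all $r>0$.*

*Proof.* By Lemmas 3.1 and 3.2, $\overline\beta_\mu(q^*)\le rq^*$, so $q_r(\mu)\le q^*$. Part (i) now follows from Proposition 2.1 and Lemma 3.2.

Fix $q\in(0,1)$. We claim that $\overline\beta_\mu(q)\ge B^*(q)$ for almost all $\mathbf v$, and that the same holds for $\underline\beta_\mu(q)$ if the spectrum of $\nu$ exists. Let $u$ be the least point of $[q,1]$ with $g(u)=G(q)$.

*Case 1: $\overline\beta_\nu(u)>T(u)$.* Then $g=g_2$ near $u$. By (7) and the minimality of $u$, we have $u=q$. Hence $B^*(q)=\overline\beta_\nu(q)$, and the claim follows from $\mu\ge p_0\nu$.

*Case 2: $T(u)\ge\overline\beta_\nu(u)$ and $F(u)\le d$.* If $F(u)<d$, then $g_1$ and $g_2$ are both non-increasing near $u$. So $u=q$ and $B^*(q)=T(q)=F(u)-qA(u)$. If $F(u)=d$, then $g(u)=A(u)$, and again $B^*(q)=F(u)-qA(u)$. Apply Proposition 3.5(i) to a sequence of word pairs converging to $(F(u),A(u))$.

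*Case 3: $T(u)\ge\overline\beta_\nu(u)$ and $F(u)>d$.* Here $T(u)\ge0$, so $u<1$. By (7), $g_1$ is strictly increasing near $u$. Since $u$ maximizes $g$ on $[q,1]$, we must have
$$T(u)=\overline\beta_\nu(u)=B(u).$$
Let $\varepsilon>0$. Choose a word pair with $F_0>d$ and $F_0-uA_0\ge B(u)-\varepsilon$. By Lemma 3.4, choose a $\nu$-pair with $f-ua\ge B(u)-\varepsilon$, along a cofinite set if the spectrum of $\nu$ exists. Averaging these inequalities with the weights $\xi$ and $1-\xi$ of Proposition 3.5(ii), we obtain
$$\xi A_0+(1-\xi)a\le\frac{d-B(u)+\varepsilon}u=G(q)+\frac\varepsilon u.$$
That proposition gives the lower bound $B^*(q)-\varepsilon$. Letting $\varepsilon\to0$ along a sequence proves the claim.

For almost all $\mathbf v$, the claim holds for all rational $q$ at once. It extends to all $q\in(0,1)$, because $\underline\beta_\mu$ and $\overline\beta_\mu$ are monotone and $B^*$ is continuous. Lemma 3.1 gives the reverse inequality. Thus $q_r(\mu)=q^*$ for every $r$, and (ii) and (iii) follow from Proposition 2.1. ∎

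**Remark 3.7.** Suppose that $s_j=s<1/2$ and $p_j=s^\gamma/N$ for $1\le j\le N$, where $\gamma>0$ and $d_0:=\log N/\log(1/s)>d$. Let $\nu$ be Ahlfors regular of dimension $\delta\in(0,d)$. Then $\kappa_t=d_0t/(t+\gamma)$, $D_t(\nu)=\delta$, and
$$t\Big(\frac d{\sigma_t}-1\Big)=\min\Big\{\frac{d\gamma}{d_0}-t\Big(1-\frac d{d_0}\Big),\ t\Big(\frac d\delta-1\Big)\Big\}.$$
This is largest at $t=\gamma\delta/(d_0-\delta)$, where $\kappa_t=\delta$. Hence, whenever $\delta<\kappa_r$, almost all translations give
$$D_r(\mu)=\frac{dr}{r+\gamma\,\dfrac{d-\delta}{d_0-\delta}}.$$
This number lies strictly between $\delta$ and $\min\{\kappa_r,d\}$, and it increases strictly with $\delta$. Consequently, (1) cannot be repaired by replacing $\kappa_r$ with another quantity that depends only on the maps and the probabilities.

## 4. Quantization for exponentially separated systems on the line

Let $d=1$. The system is *exponentially separated* if there is $c>0$ such that, for infinitely many $\ell$,
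$$|S_\omega(0)-S_\tau(0)|\ge c^\ell$$
for all distinct $\omega,\tau\in I^\ell$ for which $S_\omega$ and $S_\tau$ have the same linear part.

**Proposition 4.1** (see [H, Theorem 1.1] and [FH]). *Let the system be exponentially separated, and let $\pi$ be a strictly positive probability vector. Then the self-similar measure $\eta_\pi=\sum\pi_j\,\eta_\pi\circ S_j^{-1}$ has local dimension $\min\{1,h(\pi)/\chi(\pi)\}$ at $\eta_\pi$-almost every point.*

Put
$$\lambda_r:=\sup_\pi\frac{r\min\{h(\pi),\chi(\pi)\}}{r\chi(\pi)+K(\pi)}.$$

**Theorem 4.2.** *Let $d=1$, let the system be exponentially separated, and let $\nu$ be any compactly supported probability measure. Then*
$$\max\{\lambda_r,\underline D_r(\nu)\}\le\underline D_r(\mu)\le\overline D_r(\mu)\le\Delta_r.\tag{10}$$
*Moreover, $\overline D_r(\mu)=\max\{\kappa_r,\overline D_r(\nu)\}$ if and only if (3) holds. If (3) holds and $D_r(\nu)$ exists, then $D_r(\mu)$ exists and satisfies (1).*

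*Proof.* Since $\mu\ge p_0\nu$, the lower and upper dimensions of $\mu$ are at least those of $\nu$. In view of Theorem 3.6(i), for (10) it remains to prove $\underline D_r(\mu)\ge\lambda_r$.

Fix $\pi$, and drop it from $h,\chi,K$. Put $e=\min\{1,h/\chi\}$, and let $0<\varepsilon<e$. Let $\mathbb P=\pi^{\mathbb N}$, and let $\Pi:I^{\mathbb N}\to\mathbb R$ be the coding map, so that $\eta_\pi=\mathbb P\circ\Pi^{-1}$. For $\mathbf i\in I^{\mathbb N}$, let $\mathbf i_\delta$ be its shortest prefix with ratio at most $\delta$.

By the strong law of large numbers, Proposition 4.1 and Egorov's theorem, there are $\delta_0>0$ and a set $\Omega$ with $\mathbb P(\Omega)\ge1/2$ such that
$$p_{\mathbf i_\delta}\ge\delta^{K/\chi+\varepsilon}\pi_{\mathbf i_\delta},\qquad\eta_\pi\big([\Pi\mathbf i-\delta,\Pi\mathbf i+\delta]\big)\le\delta^{e-\varepsilon}\qquad(\mathbf i\in\Omega,\ \delta<\delta_0).$$
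Consider the probability measure
$$\eta^\delta:=\frac1{\mathbb P(\Omega)}\int_\Omega\nu\circ S_{\mathbf i_\delta}^{-1}\,d\mathbb P(\mathbf i).$$
The first inequality and (4) give $\mu\ge\frac{p_0}2\delta^{K/\chi+\varepsilon}\eta^\delta$. The set $S_{\mathbf i_\delta}(\operatorname{supp}\nu)$ lies within distance $\lesssim\delta$ of $\Pi\mathbf i$. So, for small $\delta$, the second inequality shows that intervals of length $2\delta$ have $\eta^\delta$-measure at most $C\delta^{e-\varepsilon}$, with $C$ independent of $\delta$.

Take $\delta=(2Cn)^{-1/(e-\varepsilon)}$. Lemma 2.2 yields
$$V_{n,r}(\mu)\gtrsim n^{-(r+K/\chi+\varepsilon)/(e-\varepsilon)}.$$
Letting $\varepsilon\to0$ and taking the supremum over $\pi$ proves (10).

If (3) fails, then $\overline D_r(\mu)\le\Delta_r<\sigma_r$. If $\overline D_r(\nu)\ge\kappa_r$, the remaining assertions follow from $\mu\ge p_0\nu$ and $\Delta_r\le\sigma_r$. Finally, suppose that $\overline D_r(\nu)<\kappa_r$ and $h(\pi^*)\le\chi(\pi^*)$. At $\pi=\pi^*$ we have
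$$h=\frac{\kappa_r}{r+\kappa_r}\,(h+K+r\chi),\qquad\text{that is,}\qquad\frac{rh}{r\chi+K}=\kappa_r.$$
Thus $\lambda_r\ge\kappa_r=\sigma_r$, and (10) gives $D_r(\mu)=\kappa_r$. ∎

## 5. Quantization for a condensation measure associated with an irrational number

Fix an integer $b\ge2$, a number $\gamma>0$ and an irrational $\theta\in(0,1)$. Consider the $b^2$ maps
$$x\mapsto\frac{x+i+j\theta}b,\qquad i,j\in\{0,\dots,b-1\},\tag{11}$$
each with probability $b^{-2-\gamma}$, so that $p_0=1-b^{-\gamma}$. As before, $\mu$ is the condensation measure associated with $\nu$. We write $\mu_0$ for the one associated with the point mass at $0$.

The letter $H$ will range over $1,b,b^2,\dots$. Let $\eta_H$ be the uniform distribution on the $H^2$ points of
$$E_H:=\{(i+j\theta)/H:\ i,j\in\{0,\dots,H-1\}\}\subset[0,2],$$
and let $\nu_H$ be the image of $\nu$ under $x\mapsto x/H$. The sets $E_H$ increase with $H$, and (4) becomes
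$$\mu=p_0\sum_HH^{-\gamma}\,\eta_H*\nu_H.\tag{12}$$
We call the term with index $H$ *level $H$*.

Let $P_k/Q_k$, $k\ge1$, be the convergents of $\theta$. We use the following standard facts (see [Kh]):
$$\Big|\theta-\frac{P_k}{Q_k}\Big|<\frac1{Q_kQ_{k+1}},\qquad|i+j\theta|>\frac1{2Q_k}\quad\text{for }(i,j)\in\mathbb Z^2\setminus\{0\},\ |j|<Q_k.\tag{13}$$
The *irrationality exponent* of $\theta$ is
$$w=1+\limsup_k\frac{\log Q_{k+1}}{\log Q_k}\in[2,\infty],$$
and every value in this range occurs. The number $\theta$ is *badly approximable* if $Q_{k+1}/Q_k$ is bounded.

If $H\le Q_k<bH$, then by (13) the points of $E_H$ are more than $1/(2bH^2)$ apart. Thus (11) is exponentially separated for every irrational $\theta$.

Here $\chi(\pi)=\log b$ and $K(\pi)\ge\gamma\log b$. Equality holds for the uniform vector, whose entropy is $2\log b$. Consequently,
$$\kappa_r=\frac{2r}{r+\gamma},\qquad\lambda_r=\frac r{r+\gamma},\qquad\Delta_r=\frac{2r}{2r+\gamma}\ \text{ if }\overline D_r(\nu)=0.\tag{14}$$

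### 5.1. Estimates for the quantization error

Put $\gamma_0:=\min\{\gamma,r\}$. For large $n$, let $X=Q_k$ and $Y=Q_{k+1}$, where $k$ is determined by $X^2\le n<Y^2$. Set
$$\Phi(n):=\Big(\frac X{\sqrt n}\Big)^\gamma+\Big(\frac{\sqrt n}Y\Big)^{\gamma_0},\qquad R:=\min\Big\{\frac{\sqrt n}X,\frac Y{\sqrt n}\Big\},\qquad L:=1+\lfloor\log_2R\rfloor.$$

**Proposition 5.1.** *For every $\nu$, we have $V_{n,r}(\mu)\gtrsim n^{-r-\gamma/2}\,\Phi(n)$.*

*Proof.* An upper bound for the $\eta_H$-measure of all intervals of a given length also holds for $\eta_H*\nu_H$. We apply Lemma 2.2 to three levels in (12).

Let $Z\in\{X,Y\}$, and let $H$ be least with $H\ge\max\{Z,8n/Z\}$. Split the range of $j$ into at most $2H/Z$ blocks of at most $Z$ consecutive integers. By (13), an interval of length $1/(2ZH)$ contains at most one point of $E_H$ from each block. So an interval of length $\delta$ has $\eta_H$-measure at most
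$$(2ZH\delta+1)\frac2{ZH}\le4\delta+\frac1{4n}.$$
Taking $\delta=1/(16n)$, we get $V_{n,r}(\mu)\gtrsim H^{-\gamma}n^{-r}$. For $Z=X$ we have $H\asymp n/X$, and for $Z=Y$ we have $H\asymp Y$. Hence
$$V_{n,r}(\mu)\gtrsim n^{-r-\gamma/2}\big[(X/\sqrt n)^\gamma+(\sqrt n/Y)^\gamma\big].\tag{15}$$

Next, let $H$ be least with $H^2\ge2n$. If $H\le Y$, then the points of $E_H$ are more than $1/(2YH)$ apart, and each has measure at most $1/(2n)$. Therefore
$$V_{n,r}(\mu)\gtrsim H^{-\gamma}(YH)^{-r}\asymp n^{-r-\gamma/2}(\sqrt n/Y)^r.$$
If $H>Y$, then $\sqrt n\asymp Y$, and the same bound follows from (15). Together with (15), this proves the proposition. ∎

**Proposition 5.2.** *We have*
$$V_{2n,r}(\mu_0)\lesssim n^{-r-\gamma/2},\qquad V_{6Ln,r}(\mu_0)\lesssim L\,n^{-r-\gamma/2}\,\Phi(n).$$

*Proof.* Take all points of the sets $E_H$ with $H\le\sqrt n$. There are at most $n$ of them. Add the midpoints of $n$ equal subintervals of $[0,2]$. The levels $H\le\sqrt n$ then contribute no error, and every other level contributes at most $H^{-\gamma}n^{-r}$. This gives the first estimate. It also shows that the levels $H>R\sqrt n$ contribute
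$$\lesssim n^{-r-\gamma/2}R^{-\gamma}\le n^{-r-\gamma/2}\Phi(n).$$

There remain at most $L$ levels, namely those with $\sqrt n<H\le R\sqrt n=\min\{n/X,Y\}$. Replacing $\theta$ by $P_k/Q_k$ and using (13), we see that, for every $H$,
$$\text{each point of }E_H\text{ is within }\frac1{XY}\text{ of }\Lambda_H:=\Big\{\frac l{XH}:l\in\mathbb Z,\ 0\le l<2XH\Big\}.\tag{16}$$
For each remaining level, divide the intervals of radius $1/(XY)$ about the points of $\Lambda_H$ into $\lceil n/(XH)\rceil$ equal parts, and add their midpoints. Since $XH\le n$, this uses at most $4n$ points. Every point of $E_H$ is now within $H/(Yn)$ of a chosen point. As $\sqrt n<H\le Y$, the contribution of level $H$ is at most
$$H^{-\gamma}(H/Y)^rn^{-r}\le H^{-\gamma}(H/Y)^{\gamma_0}n^{-r}\le n^{-r-\gamma/2}(\sqrt n/Y)^{\gamma_0}.$$
In all, we have used at most $2n+4Ln\le6Ln$ points. ∎

### 5.2. Asymptotics for the $n$th quantization error

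**Theorem 5.3.** *Consider the system (11), where $\theta$ has irrationality exponent $w$. Let $r>0$, and let $\overline D_r(\nu)=0$. Then*
$$\overline D_r(\mu)=\frac{2r}{2r+\gamma},\qquad\underline D_r(\mu)=\frac{2r}{2r+\gamma(1+\varphi)},\qquad\text{where }\ \varphi:=\frac{\gamma_0(w-2)}{\gamma+\gamma_0(w-1)},$$
*and $\varphi:=1$ if $w=\infty$. In particular, $D_r(\mu)$ exists if and only if $w=2$.*

*Proof.* First consider $\mu_0$. The value of the upper dimension follows from the first estimate of Proposition 5.2 and from Proposition 5.1 at $n=Q_k^2$, where $\Phi(n)\ge1$.

Since $L\le1+\log_2n$, the two propositions also give
$$\frac r{\underline D_r(\mu_0)}=\limsup_n\frac{-\log V_{n,r}(\mu_0)}{\log n}=r+\frac\gamma2+\limsup_n\frac{-\log\Phi(n)}{\log n}.$$
Write $x=\log X$, $y=\log Y$ and $z=\frac12\log n\in[x,y)$. Then
$$\frac{-\log\Phi(n)}{\log n}=\frac12\min\Big\{\gamma\Big(1-\frac xz\Big),\ \gamma_0\Big(\frac yz-1\Big)\Big\}+o(1).$$
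The first entry increases with $z$ and the second decreases. They agree at $z^*=(\gamma x+\gamma_0y)/(\gamma+\gamma_0)$, and the admissible integer $n=\lfloor\exp(2z^*)\rfloor$ has $z=z^*+o(1)$. So the maximum over $X^2\le n<Y^2$ is
$$\frac\gamma2\cdot\frac{\gamma_0(y/x-1)}{\gamma+\gamma_0\,y/x}+o(1).$$
The main term increases with $y/x$, and $\limsup y/x=w-1$. Its upper limit is therefore $\gamma\varphi/2$, which proves the theorem for $\mu_0$.

Now let $\overline D_r(\nu)=0$. Proposition 5.1 holds for every $\nu$, so both dimensions of $\mu$ are at least those of $\mu_0$. For the converse, fix $\varepsilon>0$ and let $n$ be large. Choose a set $\alpha$ of at most $n$ points whose error for $\mu_0$ is at most $2V_{n,r}(\mu_0)$. Choose a set $\alpha'$ of at most $n^\varepsilon$ points whose error for $\nu$ is at most $n^{-r-\gamma}$.

Take $\bigcup_{H\le n}(\alpha+H^{-1}\alpha')$, together with $n$ equally spaced points in an interval containing $\operatorname{supp}\mu$. This set has at most $n^{1+2\varepsilon}$ points. We have
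$$\rho(x+y/H,\ \alpha+H^{-1}\alpha')^r\le2^r\big(\rho(x,\alpha)^r+\rho(y,\alpha')^r\big).$$
So by (12), its error for $\mu$ is $\lesssim V_{n,r}(\mu_0)+n^{-r-\gamma}$. This is $\lesssim V_{n,r}(\mu_0)$ by Proposition 5.1, because $\Phi(n)\ge n^{-\gamma/2}$. Hence each dimension of $\mu$ is at most $1+2\varepsilon$ times that of $\mu_0$. Let $\varepsilon\to0$. ∎

**Remark 5.4.** The theorem applies to the infinite discrete distribution used in [DRV1]. By (14), the upper dimension is always $\Delta_r$, while the lower dimension takes every value in $[\lambda_r,\Delta_r]$ as $\theta$ varies. Thus both bounds in (10) are attained, and for $w=\infty$ the same measure attains both. If $r<\gamma$, then $\kappa_r<1$, so these phenomena also occur when the value predicted by (1) is below the dimension of the line.

**Theorem 5.5.** *Let $D=2r/(2r+\gamma)$. The $D$-dimensional upper quantization coefficient of $\mu_0$ is positive and finite. The $D$-dimensional lower quantization coefficient of $\mu_0$ is positive if and only if $\theta$ is badly approximable.*

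*Proof.* We have $r/D=r+\gamma/2$. Finiteness follows from Proposition 5.2, and positivity of the upper coefficient follows from Proposition 5.1 at $n=Q_k^2$. If $Y/X$ is bounded, then $\Phi(n)\ge(X/Y)^\gamma\gtrsim1$, so the lower coefficient is positive.

Otherwise take $n=XY$ along a sequence of indices $k$ for which $R=\sqrt{Y/X}\to\infty$. Then $\Phi(n)\le2R^{-\gamma_0}$, and Proposition 5.2 gives
$$(6Ln)^{r+\gamma/2}\,V_{6Ln,r}(\mu_0)\lesssim(1+\log_2R)^{1+r+\gamma/2}R^{-\gamma_0}\to0.\qquad∎$$

Non-existence of the dimension is not restricted to zero-dimensional $\nu$.

**Theorem 5.6.** *Consider the system (11) with $w=\infty$. For every compactly supported $\nu$ and every $r>0$,*
$$\underline D_r(\mu)\le\max\Big\{\frac r{r+\gamma},\overline D_r(\nu)\Big\},\qquad\overline D_r(\mu)\ge\frac{2r}{2r+\gamma}.$$
*In particular, if $\overline D_r(\nu)<1$, then $D_r(\mu)$ fails to exist for all sufficiently small $\gamma$.*

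*Proof.* The second inequality follows from Proposition 5.1 at $n=Q_k^2$. For the first, let $s>\max\{r/(r+\gamma),\overline D_r(\nu)\}$. Take $X=Q_k$ and $Y=Q_{k+1}$ along a sequence with $\log X=o(\log Y)$, and now put $n=\lceil Y^s\rceil$.

For each $H\le n$, choose a set $\alpha_H$ of at most $\lceil n/H\rceil$ points whose error for $\nu$ is $\lesssim(H/n)^{r/s}$. The set $\Lambda_H+H^{-1}\alpha_H$ has at most $4Xn$ points. Take the union of these sets, together with $n$ equally spaced points in an interval containing $\operatorname{supp}\mu$. This uses $n^{1+o(1)}$ points. By (12) and (16), the error is
$$\lesssim\sum_{H\le n}H^{-\gamma}\big((XY)^{-r}+H^{-r}(H/n)^{r/s}\big)+n^{-r-\gamma}\lesssim n^{-r/s},$$
because $r/s<r+\gamma$. Hence $\underline D_r(\mu)\le s$. The last assertion follows because $2r/(2r+\gamma)$ exceeds $r/(r+\gamma)$ and tends to $1$ as $\gamma\to0$. ∎

Finally, exponential separation does not determine the upper dimension either.

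**Proposition 5.7.** *Let $a_k=2^{4^k}$ for $k\ge1$, and put $\theta_1=\sum_{k\text{ odd}}1/a_k$ and $\theta_2=\sum_{k\text{ even}}1/a_k$. Consider the eight maps*
$$x\mapsto\frac{x+i+j\theta_1+l\theta_2}2,\qquad i,j,l\in\{0,1\},$$
*each with probability $2^{-3-\gamma}$, and let $\nu$ be the point mass at $0$. This system is exponentially separated, and $\overline D_r(\mu)<\Delta_r=3r/(3r+\gamma)$ for every $r>0$.*

*Proof.* We have $\kappa_t=3t/(t+\gamma)$, which gives the value of $\Delta_r$. Now $H$ ranges over the powers of $2$. Level $H$ has mass $p_0H^{-\gamma}$ and is carried by
$$E_H=\{(i+j\theta_1+l\theta_2)/H:\ i,j,l\in\{0,\dots,H-1\}\}\subset[0,3].$$
These sets increase with $H$.

Given $H\ge2$, let $k$ be least with $a_k\ge H$, so that $a_k\le H^4$. For a nonzero integer triple with $|i|,|j|,|l|<H$, write
$$i+j\theta_1+l\theta_2=\sum_{m\ge0}\frac{c_m}{a_{k+m}},$$
where $c_0\in\mathbb Z$ and $c_1,c_2,\dots$ alternate between $j$ and $l$. One of $c_0,c_1,c_2$ is nonzero. If $c_m$ is the first nonzero coefficient, the later terms have total absolute value at most $2H/a_{k+m+1}\le1/(2a_{k+m})$. So the sum has absolute value at least $1/(2a_{k+2})\ge1/(2H^{64})$. This proves exponential separation.

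For large $H$, choose instead $k$ with $a_k\le H^{2/3}<a_k^4$. One of $a_k\theta_1$ and $a_k\theta_2$ is within $2a_k/a_{k+2}=2a_k^{-15}\le2H^{-5/2}$ of an integer in $[0,a_k]$. Hence there is $\mathbf c\in\mathbb Z^3\setminus\{0\}$ with
$$\|\mathbf c\|_\infty\le H^{2/3},\qquad|\mathbf c\cdot(1,\theta_1,\theta_2)|\le2H^{-5/2}.$$
The box $\{0,\dots,H-1\}^3$ splits into at most $3H^{8/3}$ maximal arithmetic progressions with difference $\mathbf c$. Cut these into at most $4H^{8/3}$ progressions of at most $\lceil H^{1/3}\rceil$ terms each. Their images cover $E_H$ and have diameter at most $2H^{-3}$.

Take one point from each image, all points of the levels $H'\le H^{8/9}$, and $\lceil H^{8/3}\rceil$ equally spaced points in $[0,3]$. This uses at most $n:=\lceil7H^{8/3}\rceil$ points. Estimating the levels in $(H^{8/9},H]$ and those above $H$ separately, we get
$$V_{n,r}(\mu)\lesssim H^{-8\gamma/9}H^{-3r}+H^{-\gamma}H^{-8r/3}\asymp n^{-9r/8-\gamma/3}+n^{-r-3\gamma/8}.$$
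Both $9r/8+\gamma/3$ and $r+3\gamma/8$ exceed $r+\gamma/3$, and consecutive values of $n$ have bounded ratios. Thus $\overline D_r(\mu)<3r/(3r+\gamma)$. ∎

**Remark 5.8.** The assumption $\max_js_j<1/2$ in Theorem 3.6 is used only in Lemma 3.3, and the exceptional set of translations may depend on $\nu$. We have not determined the exact order of $V_{n,r}(\mu)$ for typical translations when (3) fails. In the family (11), Theorems 5.3 and 5.5 show that for almost every $\theta$ the dimension of $\mu_0$ exists while its lower coefficient vanishes, since almost every $\theta$ has $w=2$ and is not badly approximable.
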